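# A Sharp Threshold for Efficient Semi-Supervised Learning of Two-Sided Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-sided majority problem, every variable is a positive or a negative indicator, and at least a $\theta$ fraction of the variables present in an example agree with its label. Blum and Balcan (COLT 2007) asked, with $\theta=60\%$, whether a polynomial-time learner can use a number of labels polynomial in the logarithm of the number of hypotheses compatible with the unlabeled data. We answer this question for every $\theta\in(1/2,1)$ and arbitrary distributions.

If hypotheses are counted as weight vectors, we show that the count is always so large that supervised learning meets the bound. If hypotheses that agree on the support of the data are counted once, there is a sharp threshold at $\theta=75\%$. At and above the threshold, a frequency-weighted perceptron meets the bound. Below it, no polynomial-time learner does, proper or improper, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. In that range a constant number of labels can suffice statistically, while efficient learners need more than $n^{1-\alpha}$ labels on $n$ variables, for every fixed $\alpha>0$. We also show that any fixed slack in the margin used for counting restores efficient learning, and that the finer bound based on covering numbers is intractable at every $\theta$.

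## 1 Introduction

Semi-supervised methods use unlabeled data to discard hypotheses before asking for labels. Balcan and Blum [4] formalize this through a notion of *compatibility* between a hypothesis and an unlabeled example. If the target is compatible with the data, the number of labels needed depends only on the complexity of the nearly compatible hypotheses. This can be far smaller than the complexity of the whole class. However, the general algorithms that achieve these savings use exhaustive search.

Blum and Balcan [6] therefore posed several concrete problems about efficient algorithms. One of them is *two-sided majority with margins*. Think of an example as a document and of the variables as words, each of which indicates one of two classes. If all words in a document agree, learning is easy: join words that occur together and label the connected components. The open problem relaxes unanimity to a 60% majority, where co-occurrence no longer implies agreement.

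In this paper we determine **for which majorities the label savings can be obtained in polynomial time**. The answer depends on how compatible hypotheses are counted. Counting weight vectors, as in the finite-class bound of [6], turns out to promise very little for this class. We therefore also count distinct classifiers of the data and covers of these classifiers, in line with the sharper bounds of [4]. The table summarizes our results. Its negative entries assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

| Labels polynomial in the logarithm of | $1/2<\theta<3/4$ | $3/4\le\theta<1$ |
|---|---|---|
| the number of compatible weight vectors | attainable | attainable |
| the number of classifiers compatible at a fixed $\theta'\in(1/2,\theta)$ | attainable | attainable |
| **the number of classifiers compatible at $\theta$** | **not attainable** | **attainable** |
| the size of a cover of the compatible classifiers | not attainable | not attainable |

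**Contributions:**

1. For $\theta\ge3/4$, we give a polynomial-time learner whose label complexity is polynomial in the VC dimension of the compatible classifiers, and otherwise independent of $n$. The dependence is linear when $\theta>3/4$.
2. For $\theta<3/4$, we prove that this guarantee is impossible, even on distributions with a **constant number of compatible classifiers**. The proof applies to improper learners and uses only a worst-case assumption.
3. For every $\theta$, we obtain label complexity linear in the VC dimension of the classifiers compatible at any fixed smaller majority. For instance, a 60% target can be learned against the 59% benchmark.

### 1.1 Related work

**Efficient semi-supervised learning.** The closest algorithmic work is by Balcan, Berlind, Ehrlich and Liang [3], who study two-sided disjunctions, another problem from [6]. In that setting an example never contains indicators of both signs. Blum and Mansour [7] give an efficient co-training algorithm for linear separators under weak dependence, margin and centering assumptions. To our knowledge, neither an efficient algorithm meeting a compatibility bound nor a hardness result was known for two-sided majority with $\theta<1$.

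**Margins and the value of unlabeled data.** Two-sided majorities have a large $L_\infty L_1$ margin. Balcan and Berlind [2] prove supervised, data-dependent generalization bounds for such margins. Ben-David, Lu and Pál [5] study statistical limits on the value of unlabeled data in the absence of compatibility assumptions. Our lower bound is computational.

**Computational sample complexity.** Gaps between efficient and unrestricted sample complexity are known under cryptographic and average-case assumptions [8, 9]. There are barriers to basing the hardness of improper PAC learning on NP-hardness [1]. Our setting is different because the class is efficiently learnable once enough labels are available. Our reduction uses the promise problem of Even, Selman and Yacobi [10], Selman's self-reduction [14], random linear checks [11], and the minimax argument for hard distributions (see [13]).

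## 2 Problem setup

An example is a nonempty set $x\subseteq[n]$. For $w\in\{\pm1\}^n$ and $S\subseteq[n]$, write $w(S)=\sum_{i\in S}w_i$. The classifier $h_w$ outputs $+1$ if $w(x)\ge0$ and $-1$ otherwise. We use the parameters

$$\beta=1-\theta\in(0,1/2),\qquad \gamma=1-2\beta .$$

**Definition 2.1 (Two-sided majority).** A vector $w$ is *$\beta$-compatible* with $x$ if $|w(x)|\ge\gamma|x|$. Equivalently, at most $\beta|x|$ variables of $x$ have the minority sign. An *instance* is a distribution $D$ and a target $w^*$ that is $\beta$-compatible with every $x\in\operatorname{supp}D$. The label of $x$ is $y=h_{w^*}(x)$.

**Remark 2.2.** The percentages refer to the variables present in an example. If they instead referred to the two sets of indicators, the problem would need no unlabeled data. In that case, thresholding $|x\cap V|/|V|$ at $1/2$ for the larger indicator set $V$ separates the classes with constant Euclidean margin.

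**Definition 2.3 (Benchmarks).** Let $C_\beta(\varepsilon)$ be the set of vectors that are $\beta$-compatible with $x\sim D$ with probability at least $1-\varepsilon$. Let $\mathcal H_\beta(\varepsilon)$ be the set of restrictions of their classifiers to $\operatorname{supp}D$. We write

- $d_\beta(\varepsilon)$ for the VC dimension of $\mathcal H_\beta(\varepsilon)$;
- $\mathrm{Cov}_\beta(\varepsilon)$ for the smallest size of a list of functions such that each member of $\mathcal H_\beta(\varepsilon)$ disagrees with some listed function with probability at most $\varepsilon$.

The two constant vectors are always compatible. Hence

$$1\le d_\beta(\varepsilon)\le\log_2|\mathcal H_\beta(\varepsilon)|\le\log_2|C_\beta(\varepsilon)|\le n,\qquad \mathrm{Cov}_\beta(\varepsilon)\le|\mathcal H_\beta(\varepsilon)|.$$

**Definition 2.4 (Efficient learning).** A benchmark $B(D,\varepsilon)$ is *efficiently attainable* if some learner has the following guarantee on every instance. It uses $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ time and unlabeled examples. With probability at least $1-\delta$, it draws at most $\mathrm{poly}(B,1/\varepsilon,1/\delta)$ labeled examples and returns a circuit with error at most $\varepsilon$.

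## 3 Variable frequencies

Draw an example and then a uniformly random variable from it. Let $\pi_i$ be the probability of obtaining $i$, and let $\pi(T)=\sum_{i\in T}\pi_i$. Since $\pi(T)=\mathbb E\big[|x\cap T|/|x|\big]$, Markov's inequality gives

$$\Pr_{x\sim D}\big[\,|x\cap T|\ge\kappa|x|\,\big]\le\pi(T)/\kappa\qquad\text{for every }\kappa>0. \tag{1}$$

Changing a constant vector on a set of small frequency therefore leaves it nearly compatible. This settles the benchmark that counts vectors.

**Lemma 3.1.** For every distribution, $\log_2|C_\beta(\varepsilon)|\ge\lfloor\beta\varepsilon n\rfloor$. Consequently, $\log|C_\beta(\varepsilon)|$ is efficiently attainable for every fixed $\beta$.

*Proof.* Let $T$ consist of the $\lfloor\beta\varepsilon n\rfloor$ least frequent variables, so that $\pi(T)\le\beta\varepsilon$. By (1), every vector equal to $-1$ outside $T$ lies in $C_\beta(\varepsilon)$. Thus $n\le(1+\log_2|C_\beta(\varepsilon)|)/(\beta\varepsilon)$. Linear programming learns halfspaces from $O((n\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ labels [16]. ∎

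The vector count is exponential even when $D$ is supported on just two examples, where there are at most four classifiers. The remaining benchmarks do not have this defect.

### 3.1 A simple example: Shared and private variables

Suppose that every example consists of one shared block of variables and a private block that appears nowhere else. Let the private block occupy a fraction $p$ of the example.

If $p\ge\gamma$, the target can balance the shared block and let each private block decide its example's label. Supervised learning then needs a separate label for almost every example.

If $p\ge1/2$, the benchmark detects this difficulty. Starting from the all-minus vector, we can flip any few private blocks and change exactly those labels. This produces many nearly compatible classifiers.

When $\gamma\le p<1/2$, private blocks can control the target's labels, but cannot change any label near a constant vector. This range is nonempty exactly when $\theta<3/4$. The next two sections show that this is the threshold for arbitrary distributions.

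## 4 Efficient learning of two-sided majorities

### 4.1 Embedding and algorithm

From $\lceil n^2\ln(3n/\delta)\rceil$ unlabeled examples, compute the empirical mean $\hat\pi_i$ of $\mathbf 1[i\in x]/|x|$. Put $q_i=\hat\pi_i+1/n$. Then $\sum_iq_i=2$. By Hoeffding's inequality, with probability at least $1-\delta/3$,

$$q_i\ge\pi_i\quad\text{for all }i. \tag{2}$$

For a scale $\tau\in(0,1)$, define the *frequent part*, the *rare part* and the embedding of $x$ by

$$F(x)=\Big\{i\in x:q_i\ge\frac{\tau}{2|x|}\Big\},\qquad R(x)=x\setminus F(x),\qquad \phi(x)=\sum_{i\in F(x)}\frac{e_i}{|x|\sqrt{q_i}}.$$

This is a truncated form of inverse-frequency weighting, an idea that goes back to [15]. For the vector $u$ with $u_i=\sqrt{q_i}\,w_i^*$, the definitions give

$$q(R(x))\le\frac\tau2,\qquad \|\phi(x)\|^2\le\frac2\tau,\qquad\|u\|^2=2,\qquad\langle u,\phi(x)\rangle=\frac{w^*(F(x))}{|x|}. \tag{3}$$

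Let $H(x)$ consist of the $\lceil|x|/2\rceil$ variables of $x$ with the smallest $q_i$, breaking ties by index. Call $x$ *light* if $q(H(x))\le\tau$. The algorithm has two modes.

- **Mode A**, for $\beta\le1/4$: set $\mu=\max\{1/2-2\beta,\ \tau/8\}$ and make no updates on light examples.
- **Mode B**, for any $\beta$: set $\mu=\gamma/3$ and use all examples.

In round $j=1,2,\dots$, the algorithm sets $\tau=2^{-j}$ and takes three steps.

1. Run the perceptron from zero on the embeddings of $m=\lceil32/(\tau\mu^2\varepsilon)\rceil$ fresh labeled examples. Keep the classifier held just before a uniformly random step.
2. Repeat step 1 independently until there are $\lceil\log_2(3/\delta)\rceil$ candidates.
3. Evaluate the candidates on $\lceil C(j+\ln(1/\delta))/\varepsilon\rceil$ fresh labeled examples, where $C$ is a large absolute constant. If one has empirical error at most $3\varepsilon/4$, return it.

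Inner products between embeddings are rational, so the algorithm need not compute square roots.

### 4.2 Main theorem

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1/2)$. On every instance, with probability at least $1-\delta$, the algorithm returns a classifier with error at most $\varepsilon$ within the following number of labeled examples.

- In Mode A with $\beta<1/4$:
$$O\!\left(\frac{d_\beta(\varepsilon)\log(1/\delta)}{\beta(1-4\beta)^2\varepsilon^2}\right).$$
- In Mode A with $\beta=1/4$:
$$O\!\left(\frac{d_\beta(\varepsilon)^3\log(1/\delta)}{\varepsilon^4}\right).$$
- In Mode B, for any $\beta<\beta'<1/2$:
$$O\!\left(\frac{d_{\beta'}(\varepsilon)\log(1/\delta)}{(\beta'-\beta)\gamma^3\varepsilon^2}\right).$$

For fixed $\beta$ and $\beta'$, the running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

**Remark 4.2.** The learner is not given the VC dimension. The theorem makes no assumption about independence, example lengths or class balance.

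The proof is in Appendices B and C. By (3), the embedding has norm bounded independently of $n$. The only risk is that dropping rare variables destroys the margin. We show that if this happens often, the nearly compatible classifiers shatter a large set of examples.

**Technical difficulties.** The target may meet its margin exactly, so changing a single variable can make it incompatible with much of the data. Without slack, we must therefore construct the shattering classifiers near a constant vector. At $\theta=3/4$ there is a second difficulty: retaining half of an example does not by itself leave any margin. Lemma A.2 recovers a margin of $\tau/8$ from the bound on the total frequency.

## 5 Hardness below the threshold

### 5.1 Hard instances

We start from Section 3.1 and let each private block hold the answer to a different satisfiability question. Additional examples check these answers, and their labels are known in advance.

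Local checks would not suffice, since a nearly compatible vector could violate a few of them and produce many different classifiers. We instead use long examples that meet the margin exactly. Each checks a random sum of linear equations. One wrong answer then makes a constant fraction of the distribution incompatible.

### 5.2 Results

**Theorem 5.1.** Fix $\beta,\alpha\in(0,1/2)$. There are constants $K$ and $\varepsilon_0\in(0,\alpha/50)$ and a family of instances with the following properties.

- Every instance has $\mathrm{Cov}_\beta(\varepsilon)\le K$ for all $\varepsilon\le\varepsilon_0$.
- If $\beta>1/4$, every instance has $|\mathcal H_\beta(\varepsilon_0)|\le K$.
- Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time learner using at most $n^{1-\alpha}$ labeled examples has expected error at most $1/2-\alpha$ on all sufficiently large instances in the family.

The learner may draw polynomially many unlabeled examples and output any circuit. The proof is in Appendix D. The exponent of $n$ is optimal, because $O(n)$ labels give any constant accuracy without unlabeled data.

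**Corollary 5.2.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and fix $\theta\in(1/2,1)$. Each of the benchmarks $d_\beta(\varepsilon)$ and $\log|\mathcal H_\beta(\varepsilon)|$ is efficiently attainable **if and only if $\theta\ge3/4$**. The benchmark $\log\mathrm{Cov}_\beta(\varepsilon)$ is never efficiently attainable.

*Proof.* Theorem 4.1 gives the positive statements. For the negative statements, take $\alpha=1/4$ in Theorem 5.1 and run a proposed learner with $\varepsilon=\delta=\varepsilon_0$. Its benchmark is bounded by a constant. Stop it, returning a constant classifier, if it requests more than $n^{3/4}$ labels. For large $n$ its expected error is at most $2\varepsilon_0<1/4$, contradicting Theorem 5.1. ∎

## 6 Conclusion and limitations

We determined when the label savings for two-sided majorities can be achieved efficiently. When each classifier of the data is counted once, the threshold is exactly 75%. For the 60% case of Blum and Balcan, this benchmark is intractable, while the vector count and the benchmark with slack are attainable.

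Our upper bounds have a larger dependence on $1/\varepsilon$ than the statistical bounds, and we do not know whether this is necessary. We assume a perfectly compatible target, and our learner is improper. Finally, our reduction is non-uniform. We leave open whether $\mathsf{NP}\ne\mathsf{RP}$ suffices for the lower bound of $n^{1-\alpha}$ labels.

# Appendix

## A Additional Lemmas

**Lemma A.1 (Small overlaps).** Let $E\subseteq\operatorname{supp}D$ have probability at least $\xi>0$. Suppose each $x\in E$ is assigned a set $T(x)$ with $\pi(T(x))\le\lambda$. Let $\kappa>0$, and let $r$ be a positive integer with $r\lambda\le\kappa\xi/2$. Then there are $x_1,\dots,x_t\in E$, with $r/2\le t\le r$, such that

$$\Big|x_j\cap\bigcup_{l\ne j}T(x_l)\Big|<\kappa|x_j|\qquad\text{for every }j.$$

*Proof.* Draw $r$ independent examples from $D$ conditioned on $E$. Given the other examples, (1) shows that the inequality fails for $x_j$ with probability at most $r\lambda/(\kappa\xi)\le1/2$. Some outcome therefore has at most $r/2$ failures. Delete the examples that fail. This can only reduce the remaining overlaps. ∎

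**Lemma A.2 (Margin of the frequent part).** Let $\beta\le1/4$. If $x\in\operatorname{supp}D$ has label $y$ and is not light, then

$$y\,w^*(F(x))\ge\max\{1/2-2\beta,\ \tau/8\}\,|x|.$$

*Proof.* Write $L=|x|$ and $j=|H(x)\cap F(x)|$. Since $q(H(x))>\tau$ and $q(R(x))\le\tau/2$, we have $q(H(x)\cap F(x))>\tau/2$. In particular, $j\ge1$. Every variable of $x\setminus H(x)$ is then frequent, so $|F(x)|=\lfloor L/2\rfloor+j$.

Some variable of $H(x)$ has $q_i>\tau/(2j)$, and hence so does every variable of $x\setminus H(x)$. This gives $\lfloor L/2\rfloor+1\ge L/2$ such variables. Since $\sum_iq_i=2$, it follows that $j>\tau L/8$.

At most $\lfloor\beta L\rfloor$ variables of $x$ disagree with $y$. Therefore

$$y\,w^*(F(x))\ge\lfloor L/2\rfloor+j-2\lfloor\beta L\rfloor .$$

The right side is at least $j$, because $2\lfloor L/4\rfloor\le\lfloor L/2\rfloor$. It is also at least $(1/2-2\beta)L$, because $j\ge1$. ∎

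The next lemma is a form of the standard hinge-loss bound for the perceptron (see [12]).

**Lemma A.3.** Let $0<\mu\le1$. Run the perceptron on a sequence of embedded labeled examples, of which at most $B$ satisfy $y\langle u,\phi(x)\rangle<\mu$. It makes at most $4/(\tau\mu^2)+4B/\mu$ mistakes.

*Proof.* On a mistake, the perceptron adds $y\phi(x)$ to its vector $v$. By (3), after $k$ mistakes we have $\|v\|^2\le2k/\tau$. Since $|\langle u,\phi(x)\rangle|\le1$, we also have $\langle u,v\rangle\ge k\mu-2B$. Thus

$$k\mu-2B\le2\sqrt{k/\tau}\le\frac{k\mu}{2}+\frac{2}{\tau\mu}.$$

Rearranging gives the claim. ∎

## B Main Proposition

The following proposition connects the VC dimension to the quality of the embedding.

**Proposition B.1.** Assume (2).

1. Let $\beta\le1/4$ and $d=d_\beta(\varepsilon)$. If $\tau\le\beta\varepsilon/(48d)$, then $x\sim D$ is light with probability less than $\varepsilon/8$.
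2. Let $\beta<\beta'<1/2$. Put $\eta=\beta'-\beta$, $d=d_{\beta'}(\varepsilon)$ and $\xi=\gamma\varepsilon/96$. If $\tau\le\eta\xi/(9d)$, then
$$\Pr_{x\sim D}\big[\,y\,w^*(F(x))<\gamma|x|/3\,\big]<\xi .$$

We prove each part by constructing a shattered set with more than $d$ elements when its conclusion fails.

### B.1 Shattering near a constant vector

Suppose that the light examples have probability at least $\varepsilon/8$. Apply Lemma A.1 to them with

$$T(x)=H(x),\qquad\lambda=\tau,\qquad\kappa=\beta,\qquad\xi=\varepsilon/8,\qquad r=3d.$$

Its hypotheses hold by (2) and because $r\lambda\le\beta\varepsilon/16$. We obtain $x_1,\dots,x_t$ with $t\ge3d/2>d$.

For $S\subseteq[t]$, let $w^S$ equal $+1$ on $\bigcup_{j\in S}H(x_j)$ and $-1$ elsewhere. Its positive variables have total frequency at most $\beta\varepsilon/16$. By (1), $w^S\in C_\beta(\varepsilon)$.

If $j\in S$, at least half the variables of $x_j$ are positive, so $h_{w^S}(x_j)=+1$. If $j\notin S$, fewer than $\beta|x_j|$ are positive, so $h_{w^S}(x_j)=-1$. Thus the $t$ examples are shattered, a contradiction. ∎

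### B.2 Shattering near the target

Suppose that the event in part 2 has probability at least $\xi$. Apply Lemma A.1 to it with

$$T(x)=R(x),\qquad\lambda=\tau/2,\qquad\kappa=\eta/3,\qquad r=3d.$$

Its hypotheses hold by (2), (3) and the bound $r\lambda\le\eta\xi/6$. We obtain $x_1,\dots,x_t$ with $t>d$. Let $y_1,\dots,y_t$ be their labels. Since $\eta<\gamma/2$, we have $2\kappa<\gamma/3$.

For $S\subseteq[t]$, obtain $w^S$ from $w^*$ as follows. For each $j\in S$, assign $-y_j$ to the variables of $R(x_j)$ that belong to no other $R(x_l)$. The changed variables have total frequency at most $\eta\xi/6$. An example of $\operatorname{supp}D$ containing fewer than $\eta|x|$ changed variables is $\beta'$-compatible with $w^S$. By (1), $w^S\in C_{\beta'}(\varepsilon)$.

If $j\notin S$, fewer than $\kappa|x_j|$ variables of $x_j$ have changed. Hence $y_jw^S(x_j)>(\gamma-2\kappa)|x_j|>0$.

Now let $j\in S$. We know that $y_jw^*(x_j)\ge\gamma|x_j|$ and $y_jw^*(F(x_j))<\gamma|x_j|/3$. It follows that $|R(x_j)|>2\gamma|x_j|/3$. With fewer than $\kappa|x_j|$ exceptions in total, $w^S$ equals $w^*$ on $F(x_j)$ and $-y_j$ on $R(x_j)$. Therefore

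$$y_jw^S(x_j)<\Big(\frac\gamma3-\frac{2\gamma}3+2\kappa\Big)|x_j|<0 .$$

So $w^S$ changes exactly the labels indexed by $S$. The $t$ examples are shattered, a contradiction. ∎

## C Proof for the learning algorithm

We prove Theorem 4.1. Condition on (2). Let $\tau_*$ be the upper bound on $\tau$ in part 1 of Proposition B.1 for Mode A, and in part 2 for Mode B. Consider the first round $J$ in which $\tau\le\tau_*$. In this round $\tau>\tau_*/2$.

**One candidate is accurate.** The classifier held before a step is independent of that step's example. Hence the expected error of a candidate equals the expected number of prediction errors in its run, divided by $m$.

In Mode A, count every light example as an error. By Lemma A.2, we can apply Lemma A.3 to the remaining examples with $B=0$. The expected error is at most

$$\frac{4}{\tau\mu^2m}+\frac\varepsilon8\le\frac\varepsilon4 .$$

In Mode B, Proposition B.1 gives $\mathbb EB\le\xi m$. The expected error is at most

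$$\frac4{\tau\mu^2m}+\frac{4\xi}{\mu}\le\frac\varepsilon8+\frac{12\xi}{\gamma}=\frac\varepsilon4 .$$

By Markov's inequality, each candidate has error at most $\varepsilon/2$ with probability at least $1/2$. With probability at least $1-\delta/3$, round $J$ produces such a candidate if it is reached.

**Validation is correct.** By the multiplicative Chernoff bound, the following holds in round $j$ with probability at least $1-2^{-j}\delta/3$. Every candidate with error at most $\varepsilon/2$ passes, and every candidate with error above $\varepsilon$ fails. Adding all failure probabilities, including that of (2), shows that with probability at least $1-\delta$ the algorithm stops by round $J$ with error at most $\varepsilon$.

**Cost.** The quantity $1/(\tau\mu^2)$ at least doubles in each round. Validation uses $O(J(J+\log(1/\delta))/\varepsilon)$ labels in total, which is $O(2^J\log(1/\delta)/\varepsilon)$. The total number of labels is therefore

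$$O\!\left(\frac{\log(1/\delta)}{\tau\mu^2\varepsilon}\right),$$

with $\tau$ and $\mu$ taken from round $J$. Substituting $\tau>\tau_*/2$ and, respectively, $\mu\ge(1-4\beta)/2$, $\mu=\tau/8$ and $\mu=\gamma/3$ gives the three bounds.

Finally, $d\le n$. We can always stop after the round determined by replacing $d$ with $n$ in $\tau_*$. This gives polynomial running time in every execution. ∎

## D Proof for the lower bound

We prove Theorem 5.1. Constants in this section depend only on $\beta$ and $\alpha$. We identify true with $+1$.

Let $s=\max\{4,\lceil1/\beta\rceil\}$, so that $\lfloor\beta s\rfloor=1$. An example of size $s$ is compatible exactly when at most one variable has the minority sign. An example of size two is compatible exactly when its variables agree. Define

$$(a,c)=\begin{cases}\big(\lceil\beta/(4\beta-1)\rceil,\ 2\lceil\beta/(4\beta-1)\rceil-1\big),&\beta>1/4,\\ (1,\ s-2),&\beta\le1/4.\end{cases}$$

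In both cases $a\le\beta(2a+c)$. Also put $a_0=a+s$ and $\rho=\lceil1/\gamma\rceil$.

### D.1 Encoding formulas by balanced sets

Let $\Pi_N$ be the set of pairs $I=(\psi^+,\psi^-)$ of 3-CNF formulas, each with $N$ variables and $N$ clauses, such that exactly one formula is satisfiable. Repeated literals and clauses are allowed. Let $y(I)\in\{\pm1\}$ indicate the satisfiable formula.

Take $N$ large and $I_1,\dots,I_M\in\Pi_N$. Give all $2M$ formulas disjoint variables. Introduce a variable $z_j$ for each pair. Add $\neg z_j$ to every clause of $\psi_j^+$ and $z_j$ to every clause of $\psi_j^-$. The conjunction $\Psi$ of these $2MN$ clauses is satisfiable, and every satisfying assignment has $z_j=y(I_j)$ for all $j$.

Call a set $S$ *balanced* under $w$ if $w(S)=0$. We encode $\Psi$ using the following variables and sets.

- For each variable $v$ of $\Psi$, create a path $v_0,\dots,v_{20N}$. Represent the $p$-th literal occurrence within a pair by $v_{2p}$ if the literal is $v$, and by $v_{2p+1}$ if it is $\neg v$. Here $p\le8N$.
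- Create one further path $o_0,\dots,o_{20MN}$.
- For the $g$-th clause of $\Psi$, form a set of eight variables: its four literal representatives, three new slack variables, and $o_{2g+1}$. Let $\mathcal E_1$ be the family of these sets.
- Let $\mathcal E_2$ and $\mathcal E_3$ consist of the pairs of consecutive variables on all paths whose first index is even and odd, respectively.

Each $\mathcal E_t$ consists of pairwise disjoint sets of even size. Let $Z$ be the set of all path and slack variables. Its size is $O(MN^2)$ and does not depend on the formulas.

The sets in $\mathcal E_2\cup\mathcal E_3$ are all balanced exactly when signs alternate along every path. Suppose this holds and $o_0$ is positive. A clause set can then be balanced by a choice of its slack variables exactly when one of its four literals is true. We conclude that:

> **(∗)** Some assignment to $Z$ has $o_0$ positive and balances every set in $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$. Every such assignment gives sign $y(I_j)$ to all even positions on the path of $z_j$.

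### D.2 The distribution

Let $A^+$ and $A^-$ consist of the first $a_0$ even and the first $a_0$ odd positions on the path of $o$, respectively. Set

$$L=\Big\lceil\frac{5|Z|}{\beta\gamma}\Big\rceil,\qquad b=\lfloor\beta L\rfloor .$$

Then

$$b\ge|Z|,\qquad L-2b\ge\gamma L>4|Z|. \tag{4}$$

Add two disjoint pools $P^+$ and $P^-$, each consisting of $L-b$ new variables. The total number of variables is $n=O(MN^2)$. The target $w^*$ is an assignment from (∗), extended by giving sign $\sigma$ to $P^\sigma$ for each $\sigma\in\{\pm1\}$.

With probability $1-\alpha$, the distribution $D$ picks a uniform $j\in[M]$ and outputs the *query* $X_j$. This consists of $a$ fixed variables from each of $A^+$ and $A^-$, together with the first $c$ even positions on the path of $z_j$.

Otherwise, $D$ picks a uniform sign $\sigma$ and outputs a *test*. Each of the following four types has total probability $\alpha/4$.

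- **T1.** A uniformly random pair of variables from $A^\sigma$.
- **T2.** A fixed set of $s-2$ variables from $A^\sigma$, one fixed variable from $A^{-\sigma}$, and a uniformly random variable from $P^\sigma$.
- **T3.** The set $P^\sigma\cup Q$, where $Q$ is uniform in a fixed list of $\rho$ subsets of $P^{-\sigma}$ of size $b$. The list is chosen so that every variable of $P^{-\sigma}$ is omitted by some member. This is possible because $\rho(L-2b)\ge L$.
- **T4.** Pick $t\in\{1,2,3\}$ uniformly, and let $U$ be the union of a uniformly random subfamily of $\mathcal E_t$. Output the set $x^\sigma(U)$ consisting of $U$, the first $L-b-|U|/2$ variables of $P^\sigma$, and the first $b-|U|/2$ variables of $P^{-\sigma}$.

Under $w^*$, every test has label $\sigma$. The four types have $0$, $1$, $b$ and $b$ minority variables, out of $2$, $s$, $L$ and $L$, respectively. The query $X_j$ has label $y(I_j)$ and has $a$ minority variables out of $2a+c$. Thus $(D,w^*)$ is an instance.

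### D.3 There are few compatible classifiers

Set $\varepsilon_0=\alpha\gamma/(50a_0^2)$ and $K=2+2^{2\rho+3}$. Let $w\in C_\beta(\varepsilon)$ with $\varepsilon\le\varepsilon_0$. Each T1 example has probability greater than $\alpha/(4a_0^2)>\varepsilon_0$. Hence $w$ is constant on each of $A^+$ and $A^-$.

**Case 1: the two signs differ.** Compatibility is invariant under negation, so assume that $A^\sigma$ has sign $\sigma$. We show that $w$ classifies every example as the target does.

Call a variable of $P^\sigma$ *wrong* if it has sign $-\sigma$, and let $e_\sigma$ be the number of such variables. A wrong variable makes its T2 example incompatible, since that example has at least two variables of each sign. Thus

$$\frac\alpha8\cdot\frac{e_\sigma}{L-b}\le\varepsilon_0,\qquad\text{which gives}\qquad e_\sigma<\frac{\gamma L}{2}.$$

Suppose that some pool variable is wrong. Choose $\sigma$ with $e_\sigma\ge e_{-\sigma}$, so that $e_\sigma>0$. Some listed set $Q\subseteq P^{-\sigma}$ contains fewer than $e_\sigma$ wrong variables. Indeed, any listed set works if $e_{-\sigma}=0$, and otherwise we choose one that omits a wrong variable.

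The number of variables of sign $-\sigma$ in $P^\sigma\cup Q$ is then greater than $b$ and less than $b+\gamma L/2$. By (4), it lies strictly between $b$ and $L-b$, so this T3 example is incompatible. Its probability is at least $\alpha/(8\rho)\ge\alpha\gamma/16>\varepsilon_0$, a contradiction. Hence no pool variable is wrong.

The example $x^\sigma(U)$ now has exactly $b-\sigma w(U)/2$ variables of sign $-\sigma$. By (4), it is incompatible whenever $\sigma w(U)<0$. Suppose that some set in $\mathcal E_t$ is unbalanced. After fixing all other choices in the random subfamily, at most one of the two choices for this set gives $w(U)=0$. The incompatible T4 examples therefore have probability at least

$$\frac\alpha4\cdot\frac13\cdot\frac12\cdot\frac12=\frac\alpha{48}>\varepsilon_0,$$

again a contradiction.

So all the sets are balanced. By (∗), $w(x)=w^*(x)\ne0$ for every $x\in\operatorname{supp}D$. Including negations, Case 1 contributes exactly two classifiers.

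**Case 2: the two signs equal some $\sigma_0$.** Every T1 and T2 example receives label $\sigma_0$. The T3 examples have at most $2^{2\rho}$ possible labelings.

For each $\sigma$, the examples $x^\sigma(U)$ have total probability at least $\alpha/8>\varepsilon_0$. At least one is therefore compatible, and its sum has absolute value at least $\gamma L>4|Z|$. Each $x^\sigma(U)$ is obtained from $x^\sigma(\emptyset)$ by replacing $|U|\le|Z|$ variables. The sums of any two of these examples thus differ by at most $4|Z|$, so they all receive the same label. The T4 examples have at most four possible labelings.

If $\beta>1/4$, then $2a>c$, and every query receives label $\sigma_0$. Case 2 contributes at most $2\cdot2^{2\rho}\cdot4$ classifiers. This proves $|\mathcal H_\beta(\varepsilon_0)|\le K$, and hence also the covering bound.

If $\beta\le1/4$, a query has size $s$ and contains at least two variables of sign $\sigma_0$. Every compatible query therefore receives label $\sigma_0$. Changing the labels of the remaining queries to $\sigma_0$ affects probability at most $\varepsilon$. This proves $\mathrm{Cov}_\beta(\varepsilon)\le K$.

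### D.4 A learner gives small circuits for satisfiability

Set $M=N^{\lceil2/\alpha\rceil}$. Since $n=O(MN^2)$, for large $N$ we have

$$n^{1-\alpha}\le\alpha M/4. \tag{5}$$

Suppose that a polynomial-time learner uses at most $n^{1-\alpha}$ labels and has expected error at most $1/2-\alpha$ on all these instances.

**Predicting under any distribution.** Fix an arbitrary distribution $\nu$ on $\Pi_N$. Draw $I_1,\dots,I_M$ independently from $\nu$, and run the learner on the resulting instance to obtain $h$. Independently, draw $J$ uniformly from $[M]$. Since the queries have total probability $1-\alpha$,

$$\Pr[h(X_J)\ne y(I_J)]\le\frac{1/2-\alpha}{1-\alpha}\le\frac12-\frac\alpha2 .$$

Modify the experiment by supplying the label $+1$ whenever $X_J$ occurs in the labeled sample. By (5), the run changes with probability at most $\alpha/4$. The modified prediction therefore has error at most $1/2-\alpha/4$. We enforce the learner's time bound in the modified run and use a default output if necessary.

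By averaging, we can fix all of the following while keeping this error bound over $I_J\sim\nu$:

- the index $J$;
- the pairs $I_j$ for $j\ne J$, together with their answers;
- the learner's coins and the random choices used to generate examples.

The last of these choices consist of example types, signs, indices and subfamily selection bits. Their distribution does not depend on the formulas.

With these values fixed, every example can be computed from $I_J$ in polynomial time. Every supplied label is a fixed value: a sign $\sigma$, a stored answer, or the substituted $+1$. Thus some circuit of size $\mathrm{poly}(N)$ predicts $y(I)$ under $\nu$ with error at most $1/2-\alpha/4$. The size bound does not depend on $\nu$.

**Predicting on every input.** By the minimax theorem for finite games, there is a distribution over circuits of this size whose error is at most $1/2-\alpha/4$ on every $I\in\Pi_N$. We have $\log|\Pi_N|=O(N\log N)$. By Hoeffding's inequality and a union bound, some majority of $O(\alpha^{-2}N\log N)$ of these circuits is correct on all of $\Pi_N$.

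**Solving satisfiability.** Given a 3-CNF formula, assign its variables one at a time. At each step, form the two formulas obtained by adding a unit clause for each value of the next variable. Pad them to the required format and follow the choice made by the circuit.

If exactly one formula is satisfiable, the circuit chooses it. If both are satisfiable, either choice preserves satisfiability. A satisfiable input therefore leads to a satisfying assignment, which we verify at the end. This gives polynomial-size circuits for 3-SAT, so $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎
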